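# WHAT COMPARISON BUYS IN POLYNOMIAL TIME: LEARNING RANDOMIZATION DESIGNS WITHOUT A LIBRARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk differences between centered randomization designs are estimable, so repeated cohorts can learn the best member of a short library. We determine what polynomial time achieves when the competitor is the best of *all* centered designs. Consider $T$ cohorts of $n$ labelled units, with fixed bounded outcomes and no interference. Define an experiment's *score* as its normalized mean squared error plus the mean squared individual effect. Suppose the best fixed design has $x$ times the Bernoulli score, both using the Horvitz–Thompson estimator. We give a polynomial-time experiment whose score is at most

$$\Psi(x)=F_1\big(F_3^{-1}(x)\big)$$

times the Bernoulli score, plus $O((n\log(2nT)/T)^{1/5})$, where $F_k$ is the $\chi^2_k$ distribution function. It keeps every treatment probability at one half and uses a reweighted estimator that is exactly unbiased under arbitrary effect heterogeneity. The curve is optimal among continuous, scale-equivariant guarantees with polynomially vanishing error. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time experiment improves it at any point, whatever adaptive assignment rule and estimator it uses. Against the larger benchmark of all correlation matrices, the same curve is attained and is optimal without a complexity assumption. Finally, $T=o(n)$ cohorts cannot suffice.

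## 1 INTRODUCTION

Dependence between treatment assignments can remove much of an experiment's variance, provided it fits the outcomes. Consider a seed company that repeats a two-arm trial on the same layout of $n$ plots at many farms. Soil, drainage and machinery make some plots move together, in a pattern that nobody has written down. The company could compare a few blockings and checkerboards. What it wants is the best way to randomize the layout, and that may resemble none of them.

Rerandomization, minimax allocation and the Gram–Schmidt Walk balance a geometry declared in advance (Morgan & Rubin, 2012; Kallus, 2018; Harshaw et al., 2024). Anonymous (2026) showed that outcomes can guide the choice. A Bernoulli cohort estimates the risk of every centered design up to one common offset, which is enough to learn the best policy in a finite class. That algorithm keeps one weight per policy, so it takes exponential time on the class of all designs. Optimization over large design families is available, but with local guarantees (Guo et al., 2025) or under a linear constant-effect model (Bhat et al., 2020).

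Removing the library meets two obstacles. Choosing a design means optimizing a zero-diagonal quadratic form over sign vectors, and semidefinite rounding of such forms loses a factor of order $\log n$ in general (Charikar & Wirth, 2004; Alon et al., 2006). Real-valued estimator weights avoid the sign constraint, but they expose the estimate to heterogeneous treatment effects. *How much of the best design's precision can an efficient experiment secure, with no library and no outcome model?*

The answer comes from a rounding rule that divides the work between assignment and estimator. It turns a Gaussian vector $G$ into signs $Z_i$ and weights $w_i$, independent across units given $G$, such that

$$\mathbb E[w_i\mid G]=G_i,\qquad \mathbb E[w_iZ_i\mid G]=1,\qquad w_i^2=\max\{1,G_i^2\}. \tag{1}$$

The first identity gives the weights any prescribed positive semidefinite pattern of off-diagonal covariances. The second prevents errors from heterogeneous effects from accumulating across units. The third is the smallest second moment that the first two allow. The resulting variance, plus the common offset, is convex in the Gaussian covariance and is estimable from Bernoulli cohorts. It can therefore be minimized online.

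This paper makes three contributions.

**(i) Library-free learning.** For bounded outcomes, an efficient and exactly unbiased experiment converts the best design's score ratio $x$ into $\Psi(x)$, up to a vanishing additive error (Theorems 3.1 and 4.1). The curve does not depend on $n$. It is below one whenever $x<1$, and it behaves like $(6x/\pi)^{1/3}$ near zero.

**(ii) Exact computational optimality.** Unless $\mathsf{NP}=\mathsf{RP}$, no efficient experiment has a better guarantee in the sense of Definition 2.2, at any level of attainable gain or effect size (Theorem 5.1). This covers outcome-adaptive assignment, unequal treatment probabilities, and biased or nonlinear estimators.

**(iii) Statistical limits.** With unlimited computation, the curve remains optimal against all correlation matrices. The learner's requirement on the number of cohorts is sharp up to a logarithm (Theorem 6.1 and Proposition 6.2).

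Section 2 states the problem, Sections 3 to 6 give the results in four steps, and Section 7 discusses scope. The appendix treats earlier work and contains the proofs.

## 2 Finite-population decision problem

There are $T$ cohorts with positions $1,\dots,n$, and $N=nT$. Cohort $t$ has fixed treated and control outcomes $a_t,b_t\in[-1,1]^n$, with no interference. Put $\mu_t=a_t+b_t$ and $\delta_t=a_t-b_t$. An assignment $Z_t\in\{\pm1\}^n$ reveals twice the outcome vector,

$$P_t=\mu_t+Z_t\odot\delta_t .$$

The target is $\tau=N^{-1}\sum_t\mathbf 1^\top\delta_t$. An experiment with estimate $\widehat\tau$ has risk $\mathcal R=N\,\mathbb E(\widehat\tau-\tau)^2$.

A design is *centered* if $\mathbb EZ=0$. Its covariance $\Sigma$ is then a correlation matrix. Used independently in each cohort with the Horvitz–Thompson estimator $N^{-1}\sum_tZ_t^\top P_t$, it has risk $r(\Sigma)=N^{-1}\sum_t\mu_t^\top\Sigma\mu_t$. Define

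$$r_0=r(I),\qquad r_*=\min_{\text{centered designs}}r(\Sigma)=\min_{z\in\{\pm1\}^n}r(zz^\top),\qquad d=\frac1N\sum_t\|\delta_t\|^2 . \tag{2}$$

Thus $0\le r_*\le r_0$ and $r_0+d\le4$. Up to normalization, $d$ is the common offset of Anonymous (2026, Corollary 3.2): Bernoulli data estimate $r(\Sigma)+d$ without bias for every $\Sigma$. We call risk plus $d$ the *score*. A reduction in score is an equal reduction in risk.

**Example 2.1** (Running field trial). *Positions are plots and cohorts are farms. The company represents a randomization plan by a positive semidefinite matrix (Step 1) and revises that matrix after occasional Bernoulli farms (Step 2). Its benchmark is the best way to randomize the layout, chosen with hindsight and with both yields of every plot known. Steps 3 and 4 ask whether another method could promise more.*

The lower bounds allow much more freedom than the learner uses.

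**Definition 2.2** (Experiments and guarantees). *An* experiment *is a randomized algorithm that repeatedly chooses an unassigned unit and a treatment, reads the resulting outcome, and finally outputs $\widehat\tau$. It is* efficient *if it runs in time polynomial in $n$, $T$ and the bit length of the outcomes, which are then dyadic rationals.*

*Let $\Gamma$ be continuous on the cone $\{0\le r\le r_0,\ d\ge0\}$ and scale-equivariant, meaning $\Gamma(\lambda\theta)=\lambda\Gamma(\theta)$ for $\lambda>0$. An experiment* guarantees $\Gamma$ *if there are constants $c_1,c_2>0$ such that, for all $n$, $T$ and all populations,*

$$\mathcal R\le\Gamma(r_*,r_0,d)+c_1n^{c_1}T^{-c_2}. \tag{3}$$

Scale equivariance says that the leading term does not depend on the units of measurement. Bernoulli assignment guarantees $\Gamma=r_0$. We seek the smallest $\Gamma$ that an efficient experiment can guarantee.

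## 3 Step 1: Turning a matrix into an experiment

Drop the index $t$ and fix $B\succeq0$. *Reciprocal rounding* draws $G\sim\mathcal N(0,B)$ and then draws the signs $Z_i$ independently given $G$, with

$$\big(\mathbb E[Z_i\mid G],\ w_i\big)=\begin{cases}(G_i,\ Z_i),&|G_i|\le1,\\ (1/G_i,\ G_i),&|G_i|>1.\end{cases} \tag{4}$$

The cohort's total effect is estimated by $w^\top P$. A small coordinate of $G$ is realized through the assignment, and a large one through the weight. The choice $B=0$ gives Bernoulli assignment with the Horvitz–Thompson estimator.

For a standard normal $g$, define

$$\psi(v)=\mathbb E(1-vg^2)_+,\qquad \ell_P(B)=P^\top BP+\sum_i\psi(B_{ii})P_i^2 .$$

**Theorem 3.1** (Exact score of reciprocal rounding). *Under (4), each unit is treated with probability one half. For all potential outcomes, $\mathbb E[w^\top P]=\mathbf 1^\top\delta$ and*

$$\mathbb E(w^\top P-\mathbf 1^\top\delta)^2+\|\delta\|^2=s(B):=\mu^\top B\mu+\sum_iB_{ii}\delta_i^2+\sum_i\psi(B_{ii})(\mu_i^2+\delta_i^2). \tag{5}$$

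*The function $\ell_P$ is convex. If $P$ comes from a Bernoulli assignment, then $\mathbb E\,\ell_P(B)=s(B)$.*

The common-offset property therefore extends from centered designs to the whole positive semidefinite cone.

Now use $B=vC$ in every cohort, where $C$ is a correlation matrix and $v\ge0$. By (5), the score is

$$v\,\{r(C)+d\}+\psi(v)\,(r_0+d). \tag{6}$$

Increasing $v$ inflates the score of $C$ and shrinks the Bernoulli remainder. The best compromise has a closed form.

**Lemma 3.2** (The curve). *For $x\in[0,1]$,*

$$\Psi(x):=\inf_{v\ge0}\{vx+\psi(v)\}=F_1\big(F_3^{-1}(x)\big).$$

*For $0<x<1$, we have $x<\Psi(x)<1$. Moreover $\Psi(x)\le(6x/\pi)^{1/3}$, and the ratio of the two sides tends to one as $x\downarrow0$.*

| Best design's score ratio $x$ | 0.01 | 0.10 | 0.25 | 0.50 | 0.90 |
|---|---|---|---|---|---|
| Efficient score ratio $\Psi(x)$ | 0.265 | 0.555 | 0.729 | 0.876 | 0.988 |

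On the risk scale, the curve becomes

$$\Gamma^*(r,r_0,d)=\inf_{v\ge0}\{v(r+d)+\psi(v)(r_0+d)\}-d=(r_0+d)\,\Psi\!\left(\frac{r+d}{r_0+d}\right)-d, \tag{7}$$

with $\Gamma^*(0,0,0)=0$. This function is continuous and scale-equivariant, and $r\le\Gamma^*\le r_0$. Step 2 attains it without knowing $C$ or $v$.

## 4 Step 2: Learning without a library

To allow covariates, give cohort $t$ a fixed feature matrix $X_t\in\mathbb R^{n\times p}$ with $\|X_t\|_{\rm op}\le1$, observed before assignment. For $\rho\ge1$, let $\mathcal C_\rho$ consist of all sequences of correlation matrices of the form

$$C_t=X_t\Theta X_t^\top,\qquad\Theta\succeq0,\quad\operatorname{tr}\Theta\le\rho .$$

Write $r(C)=N^{-1}\sum_t\mu_t^\top C_t\mu_t$.

With $X_t=I$ and $p=\rho=n$, this class contains every fixed centered design. If cohorts carry one of $k$ context labels, let $X_t$ select the corresponding block of $n$ coordinates. Then $p=\rho=kn$ covers every map from labels to centered designs.

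**Algorithm 1** (Library-free comparative learning)

Set $\epsilon=\min\{1,(\rho\log(3\rho pT)/T)^{1/5}\}$, $\eta=\epsilon/(8n)$ and $H_1=-(\log p)I$. For $t=1,\dots,T$:

1. Form $\Theta_t=\exp(H_t)$ and $B_t=X_t\Theta_tX_t^\top$. Draw $A_t\sim\mathrm{Bernoulli}(\epsilon)$.
2. If $A_t=0$, draw $(Z_t,w_t)$ by reciprocal rounding of $B_t$, observe $P_t$, and keep $H_{t+1}=H_t$.
3. If $A_t=1$, draw independent fair signs $Z_t$, put $w_t=Z_t$, observe $P_t$, and set
$$H_{t+1}=H_t-\eta X_t^\top\big(P_tP_t^\top-\Lambda_t\big)X_t,\qquad \Lambda_t=\operatorname{diag}\big(P_{ti}^2\,|\psi'(B_{t,ii})|\big).$$

Return $\widehat\tau=N^{-1}\sum_tw_t^\top P_t$.

Each cohort needs one matrix exponential and one Gaussian draw. The derivative is explicit: $\psi'(v)=-F_3(1/v)$.

**Theorem 4.1** (Competing with every design). *For every population with outcomes in $[-1,1]$, Algorithm 1 treats each unit with probability one half given earlier cohorts, and $\mathbb E\widehat\tau=\tau$. For every $C\in\mathcal C_\rho$ with $r(C)\le r_0$,*

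$$\mathcal R\le\Gamma^*\big(r(C),r_0,d\big)+16\left(\frac{\rho\log(3\rho pT)}{T}\right)^{1/5}. \tag{8}$$

*In particular, with $X_t=I$ and $p=\rho=n$,*

$$\mathcal R\le\Gamma^*(r_*,r_0,d)+16\left(\frac{n\log(3n^2T)}{T}\right)^{1/5}, \tag{9}$$

*and an efficient experiment guarantees $\Gamma^*$.*

The cohorts need not be independent or identically distributed, and the competitor's covariance has no spectral restriction. The score that the algorithm minimizes can also be reported.

**Proposition 4.2** (Conservative variance estimate). *Under Algorithm 1, the nonnegative statistic*

$$\widehat V=N^{-2}\sum_tA_t\Big\{\|P_t\|^2+\frac{1-\epsilon}{\epsilon}\,\ell_{P_t}(B_t)\Big\}$$

*has expectation $\operatorname{Var}(\widehat\tau)+d/N$.*

## 5 Step 3: No efficient experiment does better

The curve arose from one rounding rule and one linear estimator. It nevertheless bounds every efficient method.

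**Theorem 5.1** (Exact polynomial-time frontier). *Assume $\mathsf{NP}\ne\mathsf{RP}$. A continuous, scale-equivariant function $\Gamma$ is guaranteed by some efficient experiment if and only if $\Gamma\ge\Gamma^*$ everywhere on the cone.*

The proof rests on a hardness result for Gaussian cohorts. Suppose $\mu$ and $\delta$ are independent centered Gaussian vectors with covariances $K_\mu$ and $K_\delta$. After observing a cohort under assignment $z$, the posterior variance of $\mathbf 1^\top\delta$ is

$$V(z)=\min_{w\in\mathbb R^n}\Big\{w^\top K_\mu w+(w\odot z-\mathbf 1)^\top K_\delta(w\odot z-\mathbf 1)\Big\}. \tag{10}$$

**Proposition 5.2** (A good design, or no good experiment). *Fix rationals $x\in(0,1)$, $h>0$, $\xi>0$ and $c\in(x,\Gamma^*(x,1,h))$. Consider rational positive definite $n\times n$ matrices $K_\mu,K_\delta$ satisfying*

$$|n^{-1}\operatorname{tr}K_\mu-1|\le\xi,\qquad|n^{-1}\operatorname{tr}K_\delta-h|\le\xi,$$

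*with operator norms bounded by a suitable constant depending only on $x,h,c$. It is NP-hard to distinguish the following cases.*

- *Yes: $\min_zz^\top K_\mu z=xn$.*
- *No: $V(z)>cn$ for every $z\in\{\pm1\}^n$.*

**Why the same curve appears.** The hard cohorts consist of large blocks of units. A treatment effect shared within each block forces the block average of $w_iZ_i$ to be near one. A block with average weight $y$ then has within-block weight variance at least about $(1-y^2)_+$, which independent outcome noise penalizes. Shared outcome variation forces the block averages $y$ into a prescribed subspace.

It is NP-hard to tell whether that subspace contains a sign vector or whether all its vectors have approximately the value distribution of a Gaussian scale mixture. In the second case, averaging $(1-y^2)_+$ produces $\psi$. Thus the hard instances force any accurate estimator to satisfy block versions of the constraints in (1).

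## 6 Step 4: Limits that survive unlimited computation

Let $r_\circ\le r_*$ be the minimum of $r(C)$ over all correlation matrices, and put $K=T^{-1}\sum_t\mu_t\mu_t^\top$. Semidefinite duality gives

$$r_0-r_\circ=\min\{n^{-1}\operatorname{tr}K':K'\succeq0,\ K'_{ij}=K_{ij}\text{ for }i\ne j\}.$$

Design comparisons determine exactly the off-diagonal entries of $K$. So $r_0-r_\circ$ is the amount of Bernoulli risk that comparisons and positive semidefiniteness together certify. The next theorem determines how much of that certified risk an experiment can always remove.

**Theorem 6.1** (Unconditional optimality). *Replace $r_*$ by $r_\circ$ in (3). A continuous, scale-equivariant function $\Gamma$ is then guaranteed by some experiment, with no limit on computation, if and only if $\Gamma\ge\Gamma^*$. Algorithm 1 guarantees $\Gamma^*$.*

The error in (9) vanishes once $T/(n\log(2n))\to\infty$. At most the logarithm can be removed from this requirement.

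**Proposition 6.2** (Linearly many cohorts are necessary). *If $n\to\infty$ and $T=o(n)$, every experiment satisfies*

$$\liminf\ \sup_{a,b}\ \{\mathcal R-\Gamma^*(r_*,r_0,d)\}\ge\frac1{64},$$

*where the supremum is over populations with outcomes in $[-1,1]$.*

## 7 Discussion

For a short library, the offset $d$ cancels from every decision. For the class of all designs, it helps determine the computational limit. The optimal guarantee is one curve applied to the ratio $(r_*+d)/(r_0+d)$, whose numerator and denominator are built from the scores that Bernoulli data estimate.

The lower bounds concern worst-case guarantees. Structured problems can be easier, and a short explicit library can be learned without the loss from $x$ to $\Psi(x)$ (Anonymous, 2026). The hard instances have heterogeneous effects, although $d/r_0$ can be arbitrarily small. The boundary $d=0$ is covered through continuity, so Theorem 5.1 does not address a promise of exactly constant effects.

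The benchmark uses the Horvitz–Thompson estimator, whereas the learner reweights it. We do not claim that the exponent $1/5$ is optimal. The frontier against competitors with bounded covariance norm remains open.

## A Relation to existing paradigms

**Learning a design.** The repeated-cohort model, the common offset and the use of Bernoulli reference cohorts come from Anonymous (2026). Occasional feedback goes back to label-efficient prediction (Cesa-Bianchi et al., 2005). Algorithm 1 uses matrix exponentiated gradient (Tsuda et al., 2005), which Hazan et al. (2012) applied to online cut prediction. Here each matrix must also be realized as an unbiased experiment, which Theorem 3.1 accomplishes.

**Rounding a matrix.** Gaussian projection followed by independent randomized rounding is due to Feige & Langberg (2006), and Charikar & Wirth (2004) use a clipped version for quadratic programs. Rule (4) agrees with clipped rounding on $[-1,1]$. Its reciprocal branch and accompanying weights remove the off-diagonal error that clipping creates. Guo et al. (2025) optimize thresholded Gaussian designs locally. Bhat et al. (2020) obtain a $2/\pi$ approximation to optimal precision in a linear constant-effect model.

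**Lower bounds.** Charikar et al. (2011), Zhang (2022) and Rao & Zhang (2024) prove hardness gaps for discrepancy and covariate balance. Sudijono et al. (2026) study absolute minimax risk, whereas (3) is relative to the best design for each population. Posterior variance as a design criterion is studied by Kasy (2016). Describing approximability by a whole curve follows O'Donnell & Wu (2008), whose Max-Cut hardness assumes the Unique Games Conjecture.

The subspace and decoding argument in Lemma D.2 are adapted from Guruswami et al. (2016) and Briët et al. (2017). The new steps are the block construction in Lemma D.1, which matches reciprocal rounding exactly, and the passage to arbitrary experiments in Lemma D.3.

## B Proofs for rounding and the curve

**Proof of Theorem 3.1.** The conditional mean of $Z_i$ is an odd function of $G_i$, so $\mathbb EZ_i=0$. Both branches of (4) satisfy (1). The error is

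$$w^\top P-\mathbf 1^\top\delta=\sum_i\{w_i\mu_i+(w_iZ_i-1)\delta_i\}.$$

Given $G$, the summands are independent with means $G_i\mu_i$. Averaging over $G$ proves unbiasedness.

If $|G_i|\le1$, then $w_iZ_i=1$, and summand $i$ has conditional variance $(1-G_i^2)\mu_i^2$. Otherwise $w_i$ is constant given $G$, and the conditional variance is $(G_i^2-1)\delta_i^2$. By total variance, the mean squared error is

$$\mu^\top B\mu+\sum_i\mu_i^2\,\mathbb E(1-G_i^2)_++\sum_i\delta_i^2\,\mathbb E(G_i^2-1)_+ .$$

Since $\mathbb E(G_i^2-1)_+=B_{ii}-1+\psi(B_{ii})$, this gives (5).

The function $\psi$ is an average of convex functions, so $\ell_P$ is convex. Under Bernoulli assignment, $\mathbb EPP^\top=\mu\mu^\top+\operatorname{diag}(\delta_i^2)$. Hence $\mathbb E\ell_P(B)=s(B)$. □

**Proof of Lemma 3.2.** The $\chi_3^2$ density at $u$ is $u$ times the $\chi_1^2$ density. Therefore

$$\psi(v)=F_1(1/v)-vF_3(1/v),\qquad\psi'(v)=-F_3(1/v),$$

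with $\psi(0)=1$ and $\psi'(0)=-1$.

For $0<x<1$, the convex function $vx+\psi(v)$ is minimized where $F_3(1/v)=x$. Its value there is $F_1(1/v)$. The cases $x=0$ and $x=1$ follow by taking $v\to\infty$ and $v=0$. The strict inequalities hold because $F_3(u)<F_1(u)<1$ for $0<u<\infty$.

Next,

$$\psi(v)=\frac1{\sqrt{2\pi v}}\int_{-1}^1(1-y^2)e^{-y^2/(2v)}\,dy\le\frac{4}{3\sqrt{2\pi v}}\le v^{-1/2}. \tag{11}$$

Minimizing $vx+4/(3\sqrt{2\pi v})$ gives $(6x/\pi)^{1/3}$. Asymptotic equality follows from $F_1(u)\sim\sqrt{2/\pi}\,u^{1/2}$ and $F_3(u)\sim\sqrt{2/\pi}\,u^{3/2}/3$ as $u\downarrow0$. □

We record one further inequality. For $v>0$, the conditional density of $\sqrt v|g|$ on $[0,1]$ is decreasing, so its second moment is at most $1/3$. Thus $vF_3(1/v)\le F_1(1/v)/3$, which implies

$$v|\psi'(v)|\le\psi(v)\qquad(v\ge0). \tag{12}$$

## C Proofs for learning

**Proof of Theorem 4.1 and Proposition 4.2.** Let $s_t$ denote (5) for cohort $t$. The matrix $B_t$ is determined by earlier cohorts and takes finitely many values, so all expectations below are finite.

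Conditionally on the past and on $A_t$, Theorem 3.1 gives fair marginals and a mean-zero cohort error. Hence $\widehat\tau$ is unbiased, cohort errors are uncorrelated, and

$$N(\mathcal R+d)=\sum_t\big\{\epsilon s_t(0)+(1-\epsilon)\,\mathbb Es_t(B_t)\big\}. \tag{13}$$

The last assertion of Theorem 3.1 shows that $N^2\,\mathbb E\widehat V$ equals the right side. This proves Proposition 4.2.

If $\epsilon=1$, then $\mathcal R=r_0\le4$ and (8) is immediate. Assume $\epsilon<1$.

*One update.* On a round with $A_t=1$, put $\nabla_t=X_t^\top(P_tP_t^\top-\Lambda_t)X_t$. This is the gradient at $\Theta_t$ of the convex function $\Theta\mapsto\ell_{P_t}(X_t\Theta X_t^\top)$.

We have $\|P_t\|^2\le4n$ and $0\preceq\Lambda_t\preceq4I$, so $\eta\|\nabla_t\|_{\rm op}\le1/2$. For symmetric matrices, $(M_1-M_2)^2\preceq2M_1^2+2M_2^2$. Consequently

$$\nabla_t^2\preceq8n\,X_t^\top P_tP_t^\top X_t+8X_t^\top\Lambda_tX_t .$$

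Together with (12), this gives

$$\operatorname{tr}(\Theta_t\nabla_t^2)\le8n\,\ell_{P_t}(B_t). \tag{14}$$

For $U\succeq0$, let $D(U,\Theta)=\operatorname{tr}(U\log U-U\log\Theta-U+\Theta)$. This is nonnegative by Klein's inequality. Use the Golden–Thompson inequality $\operatorname{tr}e^{M_1+M_2}\le\operatorname{tr}(e^{M_1}e^{M_2})$ and the bound $e^{-y}\le1-y+y^2$ for $|y|\le1$. They yield

$$\begin{aligned}D(U,\Theta_{t+1})-D(U,\Theta_t)&=\eta\operatorname{tr}(U\nabla_t)+\operatorname{tr}\Theta_{t+1}-\operatorname{tr}\Theta_t\\&\le\eta\operatorname{tr}\{(U-\Theta_t)\nabla_t\}+\eta^2\operatorname{tr}(\Theta_t\nabla_t^2)\\&\le\eta\big\{\ell_{P_t}(X_tUX_t^\top)-(1-\epsilon)\ell_{P_t}(B_t)\big\}.\end{aligned}$$

The last line uses convexity, (14) and $8n\eta=\epsilon$.

*Summation.* Sum over rounds with $A_t=1$ and take expectations. For every fixed $U\succeq0$,

$$(1-\epsilon)\sum_t\mathbb Es_t(B_t)\le\sum_ts_t(X_tUX_t^\top)+\frac{8n}{\epsilon^2}D(U,I/p). \tag{15}$$

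Let $\Theta$ represent $C\in\mathcal C_\rho$, and take $U=v\Theta$ with $0\le v\le\epsilon^{-2}$. Writing $u=\operatorname{tr}U\le\rho\epsilon^{-2}$ and using $\epsilon^{-2}\le T$, we get

$$D(U,I/p)\le u\log(up)+1\le\rho\epsilon^{-2}\log(3\rho pT).$$

Combine this with (13), (15) and $\sum_ts_t(0)\le4N$:

$$\mathcal R+d\le v\{r(C)+d\}+\psi(v)(r_0+d)+4\epsilon+\frac{8\rho\log(3\rho pT)}{\epsilon^4T}.$$

The last term equals $8\epsilon$. Replacing any $v>\epsilon^{-2}$ by $\epsilon^{-2}$ increases (6) by at most $4\psi(\epsilon^{-2})\le4\epsilon$, by (11). Taking the infimum over all $v\ge0$ proves (8), and (9) is a special case.

*Finite precision.* Take $X_t=I$. We have $\|H_t\|_{\rm op}\le T+\log n$, and $\psi'$ is Lipschitz. One update therefore amplifies a small numerical error by at most $e^{O(T)}\operatorname{poly}(n)$. Matrix square roots are Hölder continuous.

With polynomially many bits, an implementation can thus be coupled to the ideal algorithm so that, outside an event of probability $2^{-N}$, the assignments agree and the estimates differ by at most $2^{-N}$. After clipping its estimate to $[-2,2]$, the implementation has risk at most $\mathcal R+O(N2^{-N})$. It is efficient and guarantees $\Gamma^*$. □

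## D Proofs for the lower bounds

We use two published results.

**Smooth Label Cover** (Guruswami et al., 2016; Briët et al., 2017, Theorem 2.1). An instance is a regular graph on a vertex set $\mathcal V$, with a map $\pi_{eu}:[J]\to[J']$ for each edge $e$ and endpoint $u$. A labelling $\lambda:\mathcal V\to[J]$ satisfies $e=(u,u')$ if $\pi_{eu}(\lambda(u))=\pi_{eu'}(\lambda(u'))$.

For all $\zeta,\gamma>0$, there are constants $J,J'$ and a constant $\kappa$ depending only on $\zeta$ with the following property. It is NP-hard to distinguish fully satisfiable instances from those in which every labelling satisfies less than a $\zeta$ fraction of edges, even when:

- every fiber of every $\pi_{eu}$ has at most $\kappa$ elements;
- for each $u$ and $i\ne i'$, a uniform edge $e$ at $u$ has $\pi_{eu}(i)=\pi_{eu}(i')$ with probability at most $\gamma$.

**Mean central limit theorem** (Goldstein, 2010). For independent centered variables $W_i$ with total variance $\sigma^2>0$, the 1-Wasserstein distance between $\sum_iW_i$ and $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_i\mathbb E|W_i|^3$.

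The map $y\mapsto(1-y^2)_+$ is 2-Lipschitz. For a uniform sign vector $\omega$, the theorem therefore gives

$$\mathbb E(1-\langle\beta,\omega\rangle^2)_+\ge\psi(\|\beta\|_2^2)-2\|\beta\|_\infty. \tag{16}$$

### D.1 The block construction

Let $\Omega=\mathcal V\times\{\pm1\}^J$. Let $\mathcal U\subseteq\mathbb R^\Omega$ be a subspace of functions of the form $f(u,\omega)=\langle\beta_u,\omega\rangle$. Call $\mathcal U$ *$\alpha$-flat* if all its members satisfy

$$\mathbb E_u\|\beta_u\|_\infty\le2\alpha\,\big(\mathbb E_u\|\beta_u\|_2^2\big)^{1/2},$$

where $u$ is uniform on $\mathcal V$.

Replace each point of $\Omega$ by a block of $m$ units, so that $n=m|\Omega|$. Identify $\mathbb R^\Omega$ with the block-constant vectors in $\mathbb R^n$. Let $Q$ and $\Pi$ be the orthogonal projections onto $\mathbb R^\Omega$ and $\mathcal U$. For $x\in(0,1)$ and $h,L>0$, set

$$K_\mu=(I-Q)+xQ+L(Q-\Pi),\qquad K_\delta=hI+LQ. \tag{17}$$

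Since $\operatorname{tr}Q=n/m$,

$$K_\mu\succeq xI,\qquad\Big|\frac{\operatorname{tr}K_\mu}{n}-1\Big|\le\frac{L+1}{m},\qquad\frac{\operatorname{tr}K_\delta}{n}=h+\frac Lm. \tag{18}$$

Both operator norms are at most $1+h+L$.

**Lemma D.1** (Flatness forces the curve). *Put $M=\sqrt{(1+h)/(x+h)}$. If $\mathcal U$ is $\alpha$-flat, then for every $m$ and every sign vector $z$,*

$$\frac{V(z)}n\ge\Gamma^*(x,1,h)-4(1+h)M\alpha-\frac{5(1+h)^2}{L}.$$

*Proof.* Write $\|y\|_n^2=\|y\|^2/n$. Fix $w$, and let $nO$ be the objective in (10). Define

$$y=w\odot z,\quad\bar w=Qw,\quad\bar y=Qy,\quad f=\Pi w,\quad\Delta_1=\|\bar w-f\|_n,\quad\Delta_2=\|\bar y-\mathbf 1\|_n .$$

By (17),

$$O=\|w-\bar w\|_n^2+x\|\bar w\|_n^2+h\|y-\mathbf 1\|_n^2+L(\Delta_1^2+\Delta_2^2).$$

Because $y_i^2=w_i^2$, we have $\|y-\mathbf 1\|_n^2\ge\|w\|_n^2-1-2\Delta_2$. Also $\|\bar w\|_n\ge\|f\|_n$. Thus

$$O+h\ge(1+h)\|w-\bar w\|_n^2+(x+h)\|f\|_n^2-2h\Delta_2+L(\Delta_1^2+\Delta_2^2). \tag{19}$$

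Within one block, the average of $w_i^2=y_i^2$ is at least $\max\{\bar w^2,\bar y^2\}$. The variance of $w$ in that block is therefore at least

$$(\bar y^2-\bar w^2)_+\ge(1-\bar w^2)_+-2|\bar y-1|\ge(1-f^2)_+-2|\bar w-f|-2|\bar y-1|.$$

Average over blocks and substitute into (19). With $\mathcal J(f)=(x+h)\|f\|_n^2+(1+h)\,\mathbb E_\Omega(1-f^2)_+$, this gives

$$\begin{aligned}O+h&\ge\mathcal J(f)-2(1+h)\Delta_1-2(1+2h)\Delta_2+L(\Delta_1^2+\Delta_2^2)\\&\ge\mathcal J(f)-5(1+h)^2/L .\end{aligned}$$

If $\|f\|_n>M$, then $\mathcal J(f)>1+h\ge\Gamma^*(x,1,h)+h$.

Otherwise $\mathbb E_u\|\beta_u\|_2^2=\|f\|_n^2\le M^2$. Inequality (16) and flatness give

$$\mathcal J(f)\ge\mathbb E_u\big[(x+h)\|\beta_u\|_2^2+(1+h)\psi(\|\beta_u\|_2^2)\big]-4(1+h)M\alpha .$$

By (7), the bracket is at least $\Gamma^*(x,1,h)+h$ for every $u$. Minimizing over $w$ finishes the proof. □

### D.2 Hardness of the Gaussian problem

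Given a Smooth Label Cover instance, let $\mathcal U$ consist of the functions whose coefficients satisfy

$$\sum_{i:\pi_{eu}(i)=j}\beta_{ui}=\sum_{i:\pi_{eu'}(i)=j}\beta_{u'i}\qquad\text{for all }e=(u,u')\text{ and }j\in[J']. \tag{20}$$

**Lemma D.2** (A sign vector or a flat subspace). *For each $\alpha\in(0,1)$, there is a choice of $\zeta,\gamma$ such that $\mathcal U$ contains a sign vector in the satisfiable case and is $\alpha$-flat in the other case.*

*Proof.* If $\lambda$ satisfies every edge, then $f(u,\omega)=\omega_{\lambda(u)}$ is a sign vector in $\mathcal U$.

For the other case, set

$$\zeta=\frac{\alpha^{10}}{2048},\qquad\kappa=\kappa(\zeta),\qquad\gamma=\frac{\alpha^2}{8}\Big(\frac{\alpha^4}{128\kappa^2}\Big)^2 .$$

Suppose that $\beta$ satisfies (20), with $\mathbb E_u\|\beta_u\|_2^2=1$ and $\mathbb E_u\|\beta_u\|_\infty>2\alpha$. By Cauchy–Schwarz, more than an $\alpha^2$ fraction of vertices have $\|\beta_u\|_\infty\ge\alpha$.

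Call $u$ *moderate* if $\|\beta_u\|_2^2\le8/\alpha^2$. At most an $\alpha^2/8$ fraction of vertices are not moderate. Define

$$S_u=\{i:|\beta_{ui}|\ge\alpha/(4\kappa)\},\qquad S'_u=\{i:|\beta_{ui}|\ge\alpha/2\}.$$

For moderate $u$, we have $|S_u|\le128\kappa^2/\alpha^4$ and $|S'_u|\le32/\alpha^4$. A union bound shows that $\pi_{eu}$ fails to be injective on $S_u$ for at most an $\alpha^2/8$ fraction of the edges at $u$.

Choose a uniform oriented edge $e=(u,u')$. By regularity, the following hold together with probability greater than $\alpha^2-4\alpha^2/8=\alpha^2/2$:

- $\|\beta_u\|_\infty\ge\alpha$;
- both endpoints are moderate;
- $\pi_{eu}$ is injective on $S_u$, and $\pi_{eu'}$ is injective on $S_{u'}$.

On such an edge, choose $i$ with $|\beta_{ui}|\ge\alpha$ and put $j=\pi_{eu}(i)$. The other labels in this fiber lie outside $S_u$, so the left side of (20) has magnitude at least $3\alpha/4$. On the right side, labels outside $S_{u'}$ contribute at most $\alpha/4$, and at most one label belongs to $S_{u'}$. That label must exist and lie in $S'_{u'}$.

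Label each vertex independently and uniformly from $S'_u$, or arbitrarily if $S'_u$ is empty. Each edge just described is satisfied with probability at least $\alpha^8/1024$. The expected satisfied fraction exceeds $\zeta$, a contradiction. □

**Proof of Proposition 5.2.** Choose $\alpha$ small and an integer $L$ large enough that the bound in Lemma D.1 exceeds $c$. Then choose $m\ge(L+1)/\xi$. Apply (17) to the subspace of Lemma D.2. Since $J$ and $m$ are constants, the matrices are rational and computable in polynomial time. The trace conditions follow from (18).

In the satisfiable case, a sign vector $z\in\mathcal U$ has $K_\mu z=xz$. Since $K_\mu\succeq xI$, the minimum is $xn$. In the other case, Lemma D.1 gives $V(z)>cn$ for every $z$. □

### D.3 From Gaussian cohorts to arbitrary experiments

Given $K_\mu,K_\delta$ and an integer $\nu$, define a *test run* as follows. Put $\sigma=1/n$ and $T=n^\nu$. Draw all $\mu_t\sim\mathcal N(0,\sigma^2K_\mu)$ and $\delta_t\sim\mathcal N(0,\sigma^2K_\delta)$ independently. Clip the potential outcomes $(\mu_t\pm\delta_t)/2$ to $[-1,1]$, round them to $n$ binary places, and run the experiment. Assign any unused units to control.

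The *profile* of $(K_\mu,K_\delta)$ is

$$\bar\theta=n^{-1}\big(\min_C\operatorname{tr}(K_\mu C),\ \operatorname{tr}K_\mu,\ \operatorname{tr}K_\delta\big).$$

The minimum is over design covariances when the benchmark is $r_*$, and over correlation matrices when it is $r_\circ$.

**Lemma D.3** (A guarantee produces informative assignments). *Suppose an experiment guarantees $\Gamma$ for either benchmark. Let $x\in(0,1)$ and $h,c>0$ satisfy $\Gamma(x,1,h)<c$. There are $\xi>0$ and $\nu$ with the following property. For covariance matrices with any fixed bound on their operator norms and with $\|\bar\theta-(x,1,h)\|_\infty\le\xi$, the test run satisfies*

$$\mathbb E\Big[\frac1N\sum_tV(Z_t)\Big]\le c+o(1),$$

*uniformly as $n\to\infty$.*

*Proof.* Let $S=\sum_t\mathbf 1^\top\delta_t$ be the total effect before clipping and rounding.

*Lower bound on the error.* Fix the experiment's random bits and a full assignment $z=(z_1,\dots,z_T)$. Put $P(z)=(\mu_t+z_t\odot\delta_t)_t$.

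The event $\{Z=z\}$ is determined by $P(z)$, and so is $\widehat\tau$ on that event. To see this, replay the experiment using the clipped and rounded outcomes obtained from $P(z)$, and stop if it ever chooses a treatment that differs from $z$.

For fixed $z$, the pair $(S,P(z))$ is Gaussian. Its conditional variance is the error of the best linear predictor, which equals $\sigma^2\sum_tV(z_t)$ by independence of the cohorts. Hence

$$\mathbb E\big[(N\widehat\tau-S)^2\,\mathbf 1\{Z=z\}\big]\ge\mathbb P(Z=z)\,\sigma^2\sum_tV(z_t).$$

Sum over $z$ and average over the random bits:

$$N\,\mathbb E(\widehat\tau-S/N)^2\ge\sigma^2\,\mathbb E\Big[\frac1N\sum_tV(Z_t)\Big]. \tag{21}$$

*Upper bound on the error.* Choose $\xi$ so that $\Gamma\le c$ within distance $2\xi$ of $(x,1,h)$. Continuity and scale equivariance give $|\Gamma(\theta)|=O(\|\theta\|_\infty)$. Treating separately the cases $\|\theta-\bar\theta\|_\infty\le\xi$ and $\|\theta-\bar\theta\|_\infty>\xi$, we obtain a constant $c_3$ with

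$$\Gamma(\theta)\le c+c_3\|\theta-\bar\theta\|_\infty\qquad\text{on the whole cone}. \tag{22}$$

Choose $\nu\ge3$ with $\nu c_2>c_1+2$. The additive term in (3) is then $o(\sigma^2)$.

The empirical matrix $(T\sigma^2)^{-1}\sum_t\mu_t\mu_t^\top$ has expected squared Frobenius distance $O(n^2/T)=o(1)$ from $K_\mu$. The same holds for $\delta$.

Each Gaussian potential outcome has variance $O(n^{-2})$, so clipping and rounding change it by $2^{-\Omega(n)}$ in $L^2$. By Cauchy–Schwarz, the empirical matrices of the rounded population are also within $o(1)$ of $K_\mu$ and $K_\delta$ in expected operator norm.

Let $\theta$ be the rounded population's triple of benchmark risk, Bernoulli risk and offset, divided by $\sigma^2$. Each coordinate is 1-Lipschitz in the corresponding empirical matrix, for the operator norm. Thus $\mathbb E\|\theta-\bar\theta\|_\infty=o(1)$.

Apply (3) to each realized population and use (22). If $\tau$ is that population's average effect, then

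$$N\,\mathbb E(\widehat\tau-\tau)^2\le\sigma^2(c+o(1)).$$

Finally, $N\,\mathbb E(\tau-S/N)^2\le N2^{-\Omega(n)}=o(\sigma^2)$. Minkowski's inequality and (21) complete the proof. □

**Proof of Theorem 5.1.** Sufficiency is Theorem 4.1.

Suppose an efficient experiment guarantees a function $\Gamma$ that is below $\Gamma^*$ somewhere. By continuity and scaling, this happens at a point $(x,1,h)$ with rational $x\in(0,1)$ and $h>0$. Lemma 3.2 gives $\Gamma^*(x,1,h)>x$. Choose rationals $c,c'$ with

$$\max\{x,\Gamma(x,1,h)\}<c<c'<\Gamma^*(x,1,h). \tag{23}$$

Take $\xi,\nu$ from Lemma D.3. Given an instance of Proposition 5.2 with threshold $c'$, perform a test run and accept if $V(Z_t)\le c'n$ for some $t$.

This takes polynomial time. The rounded Gaussian population can be sampled to total variation error $o(1)$, and each $V(Z_t)$ is computed exactly by solving a rational linear system.

A No instance is never accepted. A Yes instance has profile within $\xi$ of $(x,1,h)$. By Lemma D.3 and Markov's inequality, it is accepted with probability at least $1-c/c'-o(1)$. Instances of bounded dimension are decided by enumeration, and repetition amplifies the acceptance probability. Therefore $\mathsf{NP}=\mathsf{RP}$. □

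### D.4 Unconditional limits

**Proof of Theorem 6.1.** Sufficiency follows from (8) with $X_t=I$.

For necessity, suppose that a guaranteed $\Gamma$ is below $\Gamma^*$ somewhere. Choose $x,h,c,c'$ as in (23), and take $\xi$ from Lemma D.3. Choose $\alpha,L$ so that the bound in Lemma D.1 exceeds $c'$.

Let $\mathcal V$ be a single point. Divide $J=Rj$ coordinates into $R$ groups of odd size $j\ge\alpha^{-2}$, where $R\ge2L/\xi$. Define $\phi:\Omega\to\mathbb R^R$ by

$$\phi_l(\omega)=(Rj)^{-1/2}\sum_{i\in\text{group }l}\omega_i .$$

Let $\mathcal U$ be the span of $\phi_1,\dots,\phi_R$. Its coefficient vectors are constant on groups, so $\|\beta\|_\infty\le j^{-1/2}\|\beta\|_2$. Thus $\mathcal U$ is $\alpha$-flat, and $V(z)>c'n$ for every $z$.

Because $j$ is odd, $\phi$ never vanishes. Let $C$ be the Gram matrix of the unit vectors $\widehat\phi=\phi/\|\phi\|$, repeated within blocks. This is a correlation matrix, and

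$$\frac{\operatorname{tr}(K_\mu C)}n=x+L\sum_l\|(Q-\Pi)\widehat\phi_l\|_n^2\le x+L\,\mathbb E(\|\phi\|-1)^2\le x+L\,\mathbb E(\|\phi\|^2-1)^2 .$$

The variables $\phi_l^2$ are independent, with mean $1/R$ and variance at most $2/R^2$. The last expression is therefore at most $x+2L/R\le x+\xi$.

By (18), the profile is within $\xi$ of $(x,1,h)$ for all large $m$. Letting $m\to\infty$ in Lemma D.3 gives $c'\le c$, a contradiction. □

**Proof of Proposition 6.2.** For any population, the polytope

$$\{y\in[-1,1]^n:\mu_t^\top y=0\text{ for all }t\}$$

is nonempty, and each of its vertices has at most $T$ coordinates in $(-1,1)$. Round a vertex independently to a sign vector $z$ with the same mean. Then $\mathbb E(\mu_t^\top z)^2\le4T$ for every $t$, so $r_*\le4T/n$. Lemma 3.2 and $r_0+d\le4$ give

$$\Gamma^*(r_*,r_0,d)\le4\,(4T/n+d)^{1/3}. \tag{24}$$

Put $q=1/(4\sqrt N)$ and draw a fair sign $\varsigma$. Independently for each unit, let $b_i$ be a fair sign. Set $a_i=\varsigma$ with probability $q$, and $a_i=b_i$ otherwise. Then

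$$\mathbb Ed=2q,\qquad N\,\mathbb E(\tau-\varsigma q)^2\le2q .$$

By (24) and Jensen's inequality, $\mathbb E\,\Gamma^*\to0$.

Given $\varsigma$ and the past, each newly observed outcome is a sign with mean $0$ under control and mean $\varsigma q$ under treatment. By the chain rule, the Kullback–Leibler divergence between the two transcript laws is at most

$$Nq\log\frac{1+q}{1-q}\le4Nq^2=\frac14 .$$

Pinsker's inequality bounds their total variation distance by $1/2$. Since $(y-q)^2+(y+q)^2\ge2q^2$ for all $y$, it follows that $\mathbb E(\widehat\tau-\varsigma q)^2\ge q^2/2$. Consequently

$$\mathbb E\mathcal R\ge\tfrac12N\,\mathbb E(\widehat\tau-\varsigma q)^2-N\,\mathbb E(\tau-\varsigma q)^2\ge\frac1{64}-2q .$$

The supremum of $\mathcal R-\Gamma^*$ over populations is at least its average under this prior, which proves the claim. □
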